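# Nearly Tight Approximation Bounds for Committee Elections with Candidate Attribute Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee often has to meet logical requirements on the attributes of its members, and it may be impossible to meet them all. Zhou, Wang and Guo showed that meeting all of them, with a given committee size and profit bound, can be decided in polynomial time if each candidate has at most one attribute and each attribute occurs at most once. They proved NP-hardness otherwise, and asked how well the number of satisfied constraints can be approximated.

We study this question for fixed bounds $\Delta$ on the attributes of a candidate, $q$ on the occurrences of an attribute, and $L$ on the length of a constraint. We give a polynomial-time $O(\Delta qL)$-approximation. Suppose that $\mathrm{NP}\ne\mathrm{ZPP}$ and that $L$ is at least a sufficiently large constant times $\log(\Delta q)$. Then this ratio is optimal up to a constant factor for $\Delta\ge3$, and up to a factor $2^{O(\log^*L)}$ whenever $\Delta q\ge2$. For constraints without negation, the ratio $(1+\varepsilon)\Delta q$ is achievable for every fixed $L$, while $(1-\varepsilon)\Delta q$ is NP-hard for $\Delta q\ge 2$ and a sufficiently large constant $L$.

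## 1 Introduction

Many collective decisions select a group of a prescribed size, such as a board, a panel or a project team. The merit of the individual members is rarely the only concern, since the group as a whole must also be suitably composed.

Such requirements have been modelled by target proportions of attributes [14], by quotas [6, 7], by soft quotas [3], and by comparisons between groups of candidates [12]. Zhou, Wang and Guo [19] introduced Committee Election with Candidate Attribute Constraints (CECAC), where the requirements are propositional formulas over the attributes. In our notation, they proved that CECAC is in P for $\Delta=q=1$ and NP-hard for $(\Delta,q)=(2,1)$ and $(1,2)$. They left open the approximability of the number of satisfied constraints under a profit bound, and suggested studying the effect of the constraint length.

In this paper, we determine how much of their tractability result survives beyond $\Delta=q=1$. For general constraints, the three parameters multiply, and a simple coloring algorithm is nearly optimal. For positive constraints, that is, constraints without negation, the threshold is exactly $\Delta q$. Table 1 lists the results.

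| Constraints | Conditions | Achievable ratio | Unachievable ratio | Assumption |
|---|---|---|---|---|
| General | $\Delta\ge3$, $L\ge\lambda\log(\Delta q)$ | $46\Delta qL$ (Thm. 1) | $\Delta qL/\lambda$ (Thm. 2) | NP ≠ ZPP |
| General | $\Delta q\ge2$, $L\ge\lambda\log(\Delta q)$ | $46\Delta qL$ (Thm. 1) | $\Delta qL/\lambda^{\log^*L}$ (Thm. 3) | NP ≠ ZPP |
| Positive | $\Delta q\ge2$, $L\ge L_0(\Delta q,\varepsilon)$ | $(1+\varepsilon)\Delta q$ (Thm. 4) | $(1-\varepsilon)\Delta q$ (Thm. 5) | P ≠ NP |

**Table 1.** Approximating the number of satisfied constraints in polynomial time, for fixed $\Delta,q,L$. Here $\lambda$ is an absolute constant. The conditions and assumptions are needed only for the lower bounds.

Our lower bounds are related to work on bounded-degree problems. Independent Set in graphs of degree $L$ is the special case $(\Delta,q)=(1,2)$, with one attribute per edge and one conjunction per vertex. This gives hardness $\Omega(L/\log^2L)$ [2, 5]. That route cannot give much more, because Independent Set has an $\tilde O(L/\log^2L)$-approximation [4].

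Hardness linear in the degree is known for Max 2-CSP over large alphabets [15], and it underlies the recent bounds for set packing [11, 16]. These proofs use random sparsification, which goes back to Trevisan [18] (see also [13]). Our Lemma 1 is a small-set variant of the argument of Lee and Manurangsi [15]. However, their parameter does not charge for the size of a label, whereas $L$ counts every literal. Comparing labels bit by bit loses a factor $\log L$.

We reduce this loss by a recursive construction. At each vertex of a sparse game we attach a constraint of a much shorter hard instance. Only a small fraction of the vertices can satisfy their attached constraints. If these constraints have length about $\log L$, they are no more expensive than the labels, and the logarithm is recovered. Each level of the recursion loses a constant factor, and there are $\log^*L$ levels.

For $\Delta=1$, Theorem 3 is also a statement about ordinary Boolean Max-CSP. With arity $L$, degree $q\ge2$ and $L\ge\lambda\log q$, that problem is hard to approximate within $qL/2^{O(\log^*L)}$ unless NP = ZPP. We know of no earlier bound this close to linear in $L$, even for $q=2$.

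## 2 Preliminaries

An election consists of a set $C$ of $m$ candidates, a set $A$ of attributes, a list $R$ of $d$ constraints, integer profits $S(c)$, and attribute sets $\alpha(c)\subseteq A$. A set $W\subseteq C$ makes an attribute true if some member of $W$ owns it, and false otherwise. We write $S(W)$ for the total profit of $W$.

In [19], a constraint is an implication between two formulas built from literals by $\wedge$ and $\vee$. We rewrite it as one such formula with the same number of literals. Conversely, a formula $\Phi$ is equivalent to the implication $\overline z\to\Phi$, where $z$ is a new attribute that nobody owns. This adds one literal. A constraint is *positive* if its formula contains no negated attribute.

In a *$(\Delta,q,L)$-instance*, each candidate owns at most $\Delta$ attributes, each attribute occurs at most $q$ times in $R$, and each constraint has at most $L$ literals, counted with repetition.

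Logarithms are binary. We write $\log^*L$ for the number of times that $\log$ must be applied to $L$ to reach a value at most 1.

### 2.1 Problem Definition

A committee $W$ is *admissible* if $|W|=k$ and $S(W)\ge p$.

> **Max-CECAC**
> **Input:** An election and integers $k,p$ for which an admissible committee exists.
> **Task:** Find an admissible committee that satisfies as many constraints as possible.

We denote the optimum by $\mathrm{OPT}$. A *$\beta$-approximation* is a deterministic polynomial-time algorithm that returns an admissible committee satisfying at least $\mathrm{OPT}/\beta$ constraints. The parameters $\Delta,q,L\ge1$ are always fixed.

### 2.2 Hardness of Approximation

Let $\varphi$ be a 3-CNF formula in which every clause has three distinct variables and every variable lies in five clauses. The game $G_n(\varphi)$ is the following bipartite graph.

- The left vertices are the $n$-tuples of clauses, and the right vertices are the $n$-tuples of variables.
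- Two tuples are adjacent if, for every $j$, the $j$th variable lies in the $j$th clause. The left degrees are $3^n$ and the right degrees are $5^n$.
- A left label chooses one of the seven satisfying assignments in each coordinate. A right label chooses a bit in each coordinate.
- An edge is satisfied if its two labels agree in every coordinate. Thus a left label determines the unique right label that satisfies a given edge.

We use one result from the literature, which combines the PCP theorem with parallel repetition.

**Fact 1** ([1, 8, 17]). *There are a constant $\gamma\in(0,1)$ and a polynomial-time map from inputs of SAT to formulas $\varphi$ as above such that the following holds for all $n\ge1$. For a yes-input, some labeling satisfies all edges of $G_n(\varphi)$. For a no-input, every labeling satisfies at most a $\gamma^n$ fraction of the edges.*

## 3 Approximation Complexity

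In this section, we treat general constraints, first giving the algorithm and then the lower bounds.

### 3.1 Approximable case

**Theorem 1.** *Max-CECAC has a $46\Delta qL$-approximation on $(\Delta,q,L)$-instances.*

*Proof.* A *plan* for a constraint $r$ is a pair $(P,F)$ of disjoint candidate sets obtained as follows. Take an assignment of the attributes of $r$ that satisfies $r$. Let $P$ consist of one owner of each true attribute, and let $F$ consist of all owners of the false attributes.

A committee *follows* the plan if it contains $P$ and avoids $F$. It satisfies $r$ if and only if it follows some plan for $r$. We have $|P|\le L$, and each constraint has at most $2^L(m+1)^L$ plans. Every member of $P\cup F$ owns an attribute of $r$. Hence:

$(*)$ Among plans for distinct constraints, a candidate belongs to at most $\Delta q$ of the sets $P\cup F$.

A family of plans is *conflict-free* if none of its sets $P$ meets one of its sets $F$. The most profitable $k$-committee following such a family, if there is one, is found greedily.

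Let $W_0$ consist of the $k$ most profitable candidates, and let $\tau$ be the least profit in $W_0$. Set
$$\mathrm{cost}(c)=|S(c)-\tau|,\qquad B=S(W_0)-p+\tfrac12>0.$$
Every $k$-committee $W$ has $S(W)=S(W_0)-\mathrm{cost}(W\triangle W_0)$. So $W$ is admissible if and only if $\mathrm{cost}(W\triangle W_0)\le B$.

The algorithm tries $W_0$ and the best committee following each single plan. It also carries out the following steps for all $1\le s\le k$ and $1\le z\le d$.

1. Let $U^+$ and $U^-$ be the sets of candidates of cost at most $2B/s$ outside and inside $W_0$, respectively. Skip this $s$ if one of them is empty.
2. Give each plan the weight
$$\sum_{c\in(P\setminus W_0)\cup(F\cap W_0)}\Big(\frac1s+\frac{\mathrm{cost}(c)}B\Big)+\frac{|F\cap U^+|}{|U^+|}+\frac{|P\cap U^-|}{|U^-|}.$$
For every constraint that has a plan of weight at most $1/(4z)$, choose one such plan.
3. Draw an arc from a chosen plan $(P,F)$ to a chosen plan $(P',F')$ if $P$ meets $F'$. By $(*)$, the out-degrees are at most $\Delta qL$. The underlying graph is therefore $2\Delta qL$-degenerate. Color it greedily with $2\Delta qL+1$ colors.
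4. If some color class has at least $z$ plans, take $z$ of them and try the best committee following them.

The output is the best admissible committee that was tried. The running time is polynomial for fixed $L$.

Now we prove the ratio. Let $W^*$ be optimal and let $s=|W^*\setminus W_0|$. If $s=0$, then $W_0$ is optimal. If $\mathrm{OPT}<23\Delta qL$, a single plan suffices. Otherwise, let $z=\lfloor\mathrm{OPT}/(23\Delta qL)\rfloor$, so that $z\ge\mathrm{OPT}/(46\Delta qL)$.

The sets $W^*\setminus W_0$ and $W_0\setminus W^*$ each have size $s$ and cost at most $B$. Hence $|U^+|,|U^-|\ge s/2$.

Fix a plan followed by $W^*$ for each constraint that $W^*$ satisfies. For these plans, the sum in the weight runs over a subset of $W^*\triangle W_0$. By $(*)$, their total weight is at most $\Delta q(2+1+1+1)=5\Delta q$. At most $20\Delta qz$ of them have weight above $1/(4z)$. So Step 2 chooses at least
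$$\mathrm{OPT}-20\Delta qz\ge(2\Delta qL+1)z$$
plans, and Step 4 finds $z$ conflict-free plans of total weight at most $1/4$.

It remains to show that an admissible committee follows these plans. Let $I$ be the union of their sets $P\setminus W_0$, and $O$ the union of their sets $F\cap W_0$. The weight bound gives
$$|I|+|O|\le s/4,\qquad \mathrm{cost}(I\cup O)\le B/4.$$
It also shows that at least $3s/8$ members of $U^+$ lie in no set $F$, and at least $3s/8$ members of $U^-$ lie in no set $P$. Enlarge $I$ by members of the first kind, or $O$ by members of the second kind, until $|I|=|O|$. This adds cost at most $(s/4)(2B/s)=B/2$. Then $(W_0\setminus O)\cup I$ is admissible and follows all $z$ plans. ∎

### 3.2 Hard cases

The next two theorems hold with one absolute constant $\lambda$. They hold even if all profits are 1, $p=k$, and the algorithm is only required to work when $\mathrm{OPT}=d$.

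**Theorem 2.** *Let $\Delta\ge3$, $q\ge1$ and $L\ge\lambda\log(\Delta q)$. Unless NP = ZPP, Max-CECAC has no $(\Delta qL/\lambda)$-approximation on $(\Delta,q,L)$-instances.*

**Theorem 3.** *Let $\Delta q\ge2$ and $L\ge\lambda\log(\Delta q)$. Unless NP = ZPP, Max-CECAC has no $(\Delta qL/\lambda^{\log^*L})$-approximation on $(\Delta,q,L)$-instances.*

The proofs work with *free* instances, in which any subset of the candidates may be selected. The *value* of a free instance is the largest fraction of its constraints that a subset satisfies. A free instance is *Boolean* if each candidate owns exactly one attribute and each attribute has exactly one owner. Subsets are then just truth assignments.

We say that $(\Delta,q,L)$ *has gap $\theta$* if there is a randomized polynomial-time map from inputs of SAT to free $(\Delta,q,L)$-instances with two properties:

- A yes-input always gives value 1.
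- A no-input gives value at most $\theta$ with probability at least a positive constant that does not depend on the input.

The gap is *Boolean* if all the instances produced are Boolean. Every gap $\theta\ge1$ is obtained trivially from a single one-literal constraint.

We begin by sparsifying the game. It is important that the number of satisfied edges inside a small vertex set is proportional to the size of that set.

**Lemma 1.** *There is a constant $K\ge1$ with the following property. Fix an integer $D\ge2$, a number $\theta\in(0,1]$, and an integer $n$ with $\gamma^n\le(\theta/D)^2$. Given $\varphi$ from Fact 1 and an integer $t\ge1$, we can construct a bipartite multigraph in randomized time polynomial in $|\varphi|$ and $t$. Its vertices and edges are copies of those of $G_n(\varphi)$. It has at least one edge, its degrees are at most $D$, and its number $T$ of vertices is divisible by $t$. Moreover:*

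1. *For a yes-input, some labeling satisfies all edges.*
2. *For a no-input, the following holds with probability at least $1/3$. For every set $X$ of at most $\theta T$ vertices and every labeling, the satisfied edges with both ends in $X$ form at most a $K\theta/D$ fraction of all edges.*

*Proof.* Let $U$ and $V$ be the two sides of $G_n(\varphi)$. Take $t|V|$ copies of each vertex of $U$ and $t|U|$ copies of each vertex of $V$. Each side now has $T/2=t|U||V|$ vertices.

Draw $M=\lceil DT/16\rceil$ edges independently. For each draw, choose a uniform edge of $G_n(\varphi)$ and independent uniform copies of its ends. Then delete all drawn edges that have an end of degree above $D$. If no edge remains, keep the first one. Property 1 follows by giving each copy the label of its original.

Each end of a drawn edge is uniform on its side, since $G_n(\varphi)$ is biregular. The expected number of other drawn edges at that end is $(M-1)/(T/2)\le D/8$. By Markov's inequality, a given edge is deleted with probability at most $1/4$. Hence, with probability at least $1/2$, at least $M/2\ge DT/32$ edges remain.

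Consider a no-input. Choose an integer $K_0\ge6$ with $\gamma^{(K_0-1)/2}\le1/126$, and let $s=\lfloor\theta T\rfloor$. If $s=0$, there is nothing to prove. Otherwise $s\ge\theta T/2$, and it suffices to consider sets $X$ of size exactly $s$.

Fix $X$ and its labels, and label the other vertices arbitrarily. Choosing a random copy of each original vertex gives a random labeling of $G_n(\varphi)$. Therefore each draw is satisfied with probability at most $\gamma^n$. Since $M\le DT$, we have $eM/(K_0s)\le D/\theta$. The probability that at least $K_0s$ draws are satisfied is thus at most
$$\binom M{K_0s}\gamma^{nK_0s}\le\Big(\frac{D\gamma^n}{\theta}\Big)^{K_0s}\le\gamma^{nK_0s/2}.$$
The number of choices for $X$ and its labels is at most
$$(eT/s)^s\,7^{ns}\le(2e/\theta)^s\,7^{ns}\le\big(3\gamma^{-n/2}7^n\big)^s.$$
By the union bound, some choice has $K_0s$ satisfied edges inside $X$ with probability at most $(3\cdot18^{-n})^s\le1/6$. Property 2 follows with $K=32K_0$. ∎

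Put $\kappa=1+2/\log(1/\gamma)$. The least $n$ allowed in Lemma 1 is at most $\kappa\log(D/\theta)$.

The next lemma is the main step. It multiplies the occurrences by $O(D)$ and divides the gap by $\Omega(D)$, while $D$ enters the length only through an additive logarithm.

**Lemma 2.** *Suppose that $(\Delta,q,L)$ has gap $\theta\in(0,1]$, and let $D\ge2$ be an integer. Then*
$$\big(\Delta,\ \max\{q,3\}\,D,\ 2L+7\kappa\log(D/\theta)\big)$$
*has gap $K\theta/D$. If the first gap is Boolean, so is the second.*

*Proof.* Run the assumed reduction to obtain an instance $H$ with $t$ constraints. Apply Lemma 1 to the same input of SAT, with this $t$, the least allowed $n$, and fresh randomness.

Partition the $T$ vertices into blocks of size $t$. Give each block a private copy of $H$, including its candidates and attributes. Match the vertices of the block with the constraints of that copy, and let $r_w$ be the formula matched with vertex $w$.

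For each left vertex, create $3n$ attributes that encode a label. For each right vertex, create $n$ such attributes. Each new attribute has its own candidate.

For an edge $e=uv$, let $\Phi_e$ say that the attributes of $u$ encode a valid label and that the two labels satisfy $e$. In each coordinate, this takes one clause of three literals and one equality $(\overline y\vee y')\wedge(y\vee\overline{y'})$. So $\Phi_e$ has $7n$ literals and uses each attribute at most three times.

The new instance has one constraint for each edge $e=uv$, and no others:
$$r_u\wedge r_v\wedge\Phi_e.$$
Its length is at most $2L+7n$. Since the degrees are at most $D$, an attribute of a copy of $H$ occurs at most $qD$ times, and a new attribute at most $3D$ times.

*Yes-input.* Satisfy all constraints of every copy of $H$, and encode a labeling that satisfies all edges.

*No-input.* With probability bounded away from zero, $H$ has value at most $\theta$ and Property 2 of Lemma 1 holds. Take any set of candidates, and let $X$ be the set of vertices $w$ for which $r_w$ is true. At most $\theta t$ vertices of each block lie in $X$, so $|X|\le\theta T$.

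Read a labeling from the new attributes, replacing invalid labels arbitrarily. Each satisfied constraint corresponds to a satisfied edge with both ends in $X$. These edges form at most a $K\theta/D$ fraction of all edges. ∎

Occurrences can be exchanged for either of the other two parameters. The second exchange below records pairwise conflicts, in the spirit of [9].

**Lemma 3.** *The following transformations take polynomial time.*

1. *A $(\Delta,sq,L)$-instance can be turned into an $(s\Delta,q,L)$-instance on the same candidates, such that every candidate set satisfies the same constraints as before.*
2. *A Boolean $(1,q,L)$-instance can be turned into a Boolean $(1,2,qL)$-instance of the same value.*

*Proof.* For Part 1, replace each attribute by $s$ copies that have the same owners. Distribute its occurrences among the copies, at most $q$ to each.

For Part 2, consider an attribute $x$ that occurs with both signs. Create an attribute $x_{o,o'}$ for each positive occurrence $o$ and each negative occurrence $o'$ of $x$. Replace $o$ by $\bigwedge_{o'}x_{o,o'}$, and replace $o'$ by $\bigwedge_o\overline{x_{o,o'}}$. If $x$ occurs with only one sign, use a new attribute for each occurrence and keep the sign. Give every new attribute its own candidate. Each attribute now occurs at most twice, and each literal has become at most $q$ literals.

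Copying the value of $x$ to its new attributes preserves all satisfied constraints.

Conversely, take an assignment of the new attributes. If $x$ has one sign, set it so that its literals are true. If $x$ has both signs, set it true exactly when the replacement of some positive occurrence is true. The replacements of a positive and a negative occurrence of $x$ cannot both be true. So every literal whose replacement is true is itself true. Formulas are monotone in their literals, and hence no satisfied constraint is lost. ∎

Alternating Lemmas 2 and 3 gives the bound for two occurrences.

**Lemma 4.** *There is a constant $K_1\ge1$ such that $(1,2,L)$ has Boolean gap $K_1^{\log^*L}/L$ for every $L\ge1$.*

*Proof.* Let $\eta=2+14\kappa$. For $L\ge2$, put
$$L'=\lceil\log L\rceil,\qquad D=\lfloor L/(3\eta L')\rfloor.$$
Then $L'<L$ and $\log^*L'=\log^*L-1$. Choose $L_1\ge2$ such that $D\ge2$ whenever $L\ge L_1$, and let $K_1=\max\{L_1,6K\eta\}$.

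We use induction on $L$. For $L<L_1$, the claimed gap is at least 1. For $L\ge L_1$, the triple $(1,2,L')$ has Boolean gap
$$\theta=\min\{1,\ K_1^{\log^*L-1}/L'\}\ge1/L'.$$
We have $\log(D/\theta)\le\log(LL')\le2L'$. By Lemma 2, $(1,3D,\eta L')$ has Boolean gap $K\theta/D$. Since $3D\eta L'\le L$, Lemma 3 gives the same gap for $(1,2,L)$. Finally, $D\ge L/(6\eta L')$, so
$$\frac{K\theta}D\le\frac{6K\eta\,L'\theta}L\le\frac{K_1^{\log^*L}}L.\qquad∎$$

With three attributes per candidate, no recursion is needed. A single literal can then compare $\Theta(\log L)$ bits of two labels.

**Lemma 5.** *There is a constant $K_2\ge1$ such that $(3,1,L)$ has gap $K_2/L$ for every $L\ge1$.*

*Proof.* Fix an integer $h$ with $\gamma^h\le1/49$, and let $K_2=88hK$. The claim is trivial for $L<88h$. Otherwise, let
$$D=\lfloor L/(44h)\rfloor\ge2,\qquad b=\lceil\log_7D\rceil,\qquad n=hb.$$
Then $7^b<7D$ and $\gamma^n\le D^{-2}$. Apply Lemma 1 with $\theta=t=1$.

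Cut the $n$ coordinates into $h$ groups of size $b$. For an edge $e$, an *$i$th digit* is the restriction to group $i$ of a label of the left end of $e$. There are $7^b$ such digits. Each determines, through $e$, the group-$i$ part of a label at both ends of $e$. The $i$th digits of two edges are *compatible* if they determine the same part at every common end.

For each edge $e$ and group $i$, take a rooted tree whose leaves are the $i$th digits of $e$ and whose inner nodes have two children each. For each non-root node $x$, create three attributes $a_x,a'_x,a''_x$ and one candidate with attribute set
$$\{a'_x,\ a''_x,\ a_{\mathrm{parent}(x)}\}.$$
The last attribute is omitted if the parent is the root. Let
$$\Psi_{e,i}=\bigwedge_{x\text{ non-root}}(\overline{a_x}\vee a'_x)\ \wedge\bigwedge_{\{x,y\}\text{ siblings}}(\overline{a''_x}\vee\overline{a''_y}).$$
This formula has fewer than $6\cdot7^b<42D$ literals.

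For each ordered pair $(e,e')$ of distinct edges with a common end, and each $i$, create an attribute $g_{e,e',i}$. For each compatible pair $(x,y)$ of $i$th digits of $e$ and $e'$, create a candidate with attribute set $\{g_{e,e',i},a_x,a_y\}$. The constraint for $e$ is
$$\bigwedge_{i=1}^h\Big(\Psi_{e,i}\wedge\bigwedge_{e'}g_{e,e',i}\Big).$$
Its length is at most $44hD\le L$. Every attribute occurs once, and every candidate has at most three attributes.

*Yes-input.* A labeling that satisfies all edges picks one leaf in each tree. Select the candidates of the non-root nodes on the path from that leaf to the root. For each $(e,e',i)$, also select the candidate of the two picked digits. All constraints are then satisfied.

*No-input.* Take any candidate set, and let $Y$ be the set of edges whose constraints it satisfies. Let $e\in Y$. If $a_x$ is true in a tree of $e$, then $a'_x$ is true, so the candidate of $x$ is selected. This makes $a''_x$ true, and also $a_{\mathrm{parent}(x)}$ unless the parent is the root. If $a_x$ were true for two leaves, the clause on the two children of their lowest common ancestor would fail. So each tree of $e$ has at most one true leaf. Assign that digit to $e$, or an arbitrary digit if there is none.

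If $e,e'\in Y$ have a common end, then $g_{e,e',i}$ is true for every $i$. Hence their assigned digits are compatible. The digits therefore combine into one labeling that satisfies all edges of $Y$. By Lemma 1, with probability at least $1/3$, every such $Y$ is at most a fraction $K/D\le K_2/L$ of the edges. ∎

*Proof of Theorems 2 and 3.* Since $\Delta q\ge2$, we have $L\ge\lambda$. Let $L'=\lfloor L/4\rfloor$, which is at least $L/8$ for large $\lambda$. We start from one of two gaps.

- For Theorem 2, let $\Delta_0=3$. By Lemma 5, $(3,1,L')$ has gap $\theta=\min\{1,K_2/L'\}$.
- For Theorem 3, let $\Delta_0=1$. By Lemma 4, $(1,2,L')$ has gap $\theta=\min\{1,K_1^{\log^*L}/L'\}$.

Let $s=\lfloor\Delta/\Delta_0\rfloor$ and $Q=sq$, so that $\Delta q/6\le Q\le\Delta q$. We claim that $(\Delta_0,Q,L-1)$ has gap $6K\theta/Q$.

If $Q<6$, the starting instances already show this, because their attributes occur at most $Q$ times in both cases. If $Q\ge6$, apply Lemma 2 with $D=\lfloor Q/3\rfloor\ge Q/6$. Each attribute then occurs at most $Q$ times. As $\theta\ge1/L$, the length is at most
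$$L/2+7\kappa\log(QL)\le L/2+7\kappa(L/\lambda+\log L)\le L-1,$$
provided that $\lambda$ is a large enough constant. This proves the claim.

By Part 1 of Lemma 3, $(\Delta,q,L-1)$ has gap $\theta^*=36K\theta/(\Delta q)$. Choose $\lambda>288K\max\{K_1,K_2\}$. Then $\theta^*<\lambda/(\Delta qL)$ in the first case, and $\theta^*<\lambda^{\log^*L}/(\Delta qL)$ in the second.

Now turn the free instance, with its $m$ candidates, into an election. Add $m$ candidates without attributes, give everybody profit 1, and set $k=p=m$. Write each formula as an implication, which raises the length to at most $L$. Every subset of the original candidates extends to an admissible committee with the same true attributes. So $\mathrm{OPT}/d$ equals the value of the free instance.

An approximation as in the theorems satisfies more than $\theta^*d$ constraints on every yes-input. On a no-input, it satisfies at most $\theta^*d$ with probability bounded away from zero. Repetition puts the complement of SAT in RP, which implies NP = ZPP. ∎

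## 4 Election with positive attribute constraints

In this section, all constraints are positive. Satisfying one constraint can then obstruct another only by using up seats and profit. The length disappears from the ratio, and we obtain the exact threshold. The algorithm uses the linear grouping idea from bin packing [10].

**Theorem 4.** *For every fixed $\varepsilon>0$, Max-CECAC has a $(1+\varepsilon)\Delta q$-approximation on $(\Delta,q,L)$-instances with positive constraints.*

*Proof.* Put $Q=\Delta q$, $\delta=\varepsilon/(1+\varepsilon)$ and $g=\lceil2QL/\delta\rceil$. A *support* of a constraint is a set of at most $L$ owners of its attributes that satisfies it. A committee satisfies a positive constraint if and only if it contains a support.

Let $W^*$ be optimal. Fix a support in $W^*$ for each constraint that $W^*$ satisfies, and let $Z$ be the union of these supports. Then $|Z|\le L\cdot\mathrm{OPT}$, and each candidate lies in at most $Q$ of the fixed supports.

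The algorithm first tries every set of at most $2QL(1+(L+1)^g)/\delta$ candidates, completing it greedily to size $k$ when possible. This finds an optimum unless
$$\mathrm{OPT}\ge2Q\big(1+(L+1)^g\big)/\delta,\tag{1}$$
so we assume (1).

Sort all candidates by increasing profit, and let $b=\lceil|Z|/g\rceil$. Cut the list into at most $g$ intervals $J_0,J_1,\dots$ such that each contains exactly $b$ members of $Z$, except that the last may contain fewer. The algorithm tries all $m^{O(g)}$ possibilities for $b$ and the intervals.

For each possibility, it finds a largest family of supports of distinct constraints such that all of them avoid $J_0$ and $\sum_P|P\cap J_i|\le b$ for every $i\ge1$. Dynamic programming over the constraints does this with at most $(b+1)^g$ states per constraint. The union of the family is completed greedily to size $k$ when possible, and the best admissible committee found is returned. The running time is polynomial.

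Consider the correct choice of $b$ and the intervals, and let $P^*$ be the union of the family found. We first show that its completion is admissible. Map $P^*\cap J_i$ injectively into $Z\cap J_{i-1}$ for each $i\ge1$. This gives an injection $\psi:P^*\to W^*$ that moves every candidate to an earlier position in the list.

From each $c\in P^*\setminus W^*$, apply $\psi$ repeatedly until a member of $W^*\setminus P^*$ is reached. Distinct candidates reach distinct members, because $\psi$ is injective and no starting point lies in its image. Replace each member reached by its starting point. The result is a $k$-committee that contains $P^*$ and has profit at least $S(W^*)$. Hence the greedy completion is admissible.

It remains to bound the size of the family. At most $Qb$ of the fixed supports meet $J_0$. Classify the others by their vectors $(|P\cap J_i|)_i$, which gives at most $(L+1)^g$ classes. Together these supports use each $J_i$ at most $Qb$ times. Keeping a $1/Q$ fraction of each class, rounded down, therefore gives a feasible family. By (1) and the choice of $g$, its size is at least
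$$\frac{\mathrm{OPT}}Q-b-(L+1)^g\ \ge\ \frac{\mathrm{OPT}}Q-\frac{L\cdot\mathrm{OPT}}g-1-(L+1)^g\ \ge\ \frac{(1-\delta)\,\mathrm{OPT}}Q.$$
Since $1-\delta=1/(1+\varepsilon)$, the theorem follows. ∎

The matching lower bound uses the standard device of asking several provers questions with a common projection, as in [8].

**Theorem 5.** *For all $\Delta,q$ with $\Delta q\ge2$ and every $\varepsilon\in(0,1)$, there is an $L_0=L_0(\Delta q,\varepsilon)$ with the following property. Unless P = NP, Max-CECAC has no $(1-\varepsilon)\Delta q$-approximation on $(\Delta,q,L_0)$-instances with positive constraints.*

*Proof.* Let $Q=\Delta q$. By Part 1 of Lemma 3, it suffices to construct instances in which each candidate has one attribute and each attribute occurs $Q$ times. Choose $n$ with $Q^3\gamma^n\le\varepsilon$, and let $U$ be the left side of $G_n(\varphi)$.

A *star* is a tuple $\sigma=(v,u_1,\dots,u_Q)$, where $v$ is a right vertex and the $u_i$ are neighbors of $v$, not necessarily distinct. For each $i$, every $u\in U$ is the entry $u_i$ of exactly $f=3^n5^{n(Q-1)}$ stars. So there are $f|U|$ stars.

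For each star $\sigma$, consider the tuples $\mathbf b=(b_1,\dots,b_Q)$ of labels of $u_1,\dots,u_Q$ that all determine the same label of $v$. For each such tuple, create an attribute $x_{\sigma,\mathbf b}$ with its own candidate of profit 1. For $1\le i\le Q$ and $u\in U$, create the constraint
$$r_{i,u}=\bigvee_{b\text{ label of }u}\ \ \bigwedge_{\sigma:\,u_i=u}\ \ \bigvee_{\mathbf b:\,b_i=b}x_{\sigma,\mathbf b}.$$
The inner disjunctions are nonempty, because a clause can be satisfied with either value of any one of its variables. Each attribute occurs exactly $Q$ times, and the length depends only on $n$ and $Q$. We have $d=Q|U|$, and we set $k=p=f|U|$.

*Yes-input.* Take a labeling that satisfies all edges, and select for each star the candidate given by this labeling. These $k$ candidates satisfy all constraints.

*No-input.* Let $W$ be a $k$-committee that satisfies $y$ constraints. For each satisfied $r_{i,u}$, let $b(i,u)$ be the label of a true disjunct. Define $b(i,u)$ arbitrarily for the other pairs. Call a star *agreeing* if $b(i,u_i)$ and $b(j,u_j)$ determine the same label of $v$ for some $i\ne j$.

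Fix $i\ne j$. Label each $u\in U$ by $b(i,u)$. Label each right vertex $v$ by the label that $b(j,u')$ determines, where $u'$ is a random neighbor of $v$. The expected fraction of satisfied edges equals the fraction of stars that agree in positions $i$ and $j$. By Fact 1, this is at most $\gamma^n$. So at most $Q^2\gamma^nk$ stars are agreeing.

Each satisfied constraint requires a member of $W$ in each of its $f$ stars. In a star that is not agreeing, different positions require different members. An agreeing star accounts for at most $Q$ of these requirements. Therefore
$$fy\le k+Q^3\gamma^nk\le(1+\varepsilon)f|U|,$$
that is, $y\le(1+\varepsilon)d/Q$. On a yes-input, a $(1-\varepsilon)Q$-approximation satisfies at least $d/((1-\varepsilon)Q)>(1+\varepsilon)d/Q$ constraints. It would thus decide SAT. ∎

## 5 Conclusion

We have studied how many attribute constraints a committee can be made to satisfy in polynomial time. Assuming NP ≠ ZPP and $L\ge\lambda\log(\Delta q)$, the best ratio is $\Theta(\Delta qL)$ for $\Delta\ge3$. Under the same assumptions, it lies between $\Delta qL/2^{O(\log^*L)}$ and $O(\Delta qL)$ throughout the NP-hard side of the dichotomy of [19]. For positive constraints of large constant length, the threshold is $\Delta q$ unless P = NP.

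Two questions remain open. First, we do not know whether the factor $2^{O(\log^*L)}$ can be removed for $\Delta\le2$. An algorithm with ratio $o(L)$ for $(\Delta,q)=(1,2)$ would show that some unbounded loss is necessary.

Second, Theorems 2 and 3 do not cover constraints much shorter than $\log(\Delta q)$. A random assignment approximates a free Boolean instance within $2^L$. For $\Delta=1$, hardness that keeps growing with $q$ at a fixed length would therefore have to exploit the committee size or the profit bound.
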